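# A Short Proof of the Asymptotic Minimax Bound for Set Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ito (2026) obtains a local asymptotic minimax lower bound, under Hausdorff loss, for identified sets that need not be convex. The sets are defined by finitely many smooth moment restrictions whose binding gradients are linearly independent. This paper gives a short proof of that bound. To each normal direction I attach a real-valued functional of sets that is 1-Lipschitz for the Hausdorff metric and records the displacement in that direction. Finitely many such functionals turn a set estimator into an estimator of a Euclidean parameter. The proof rests on the implicit function theorem, the central limit theorem and Anderson's inequality. It removes two of the original hypotheses: the restriction on the class of estimators and positive reach of the identified set. The same argument gives Ito's bound for likelihood models. For moment inequalities with Donsker moment functions, one further lemma recovers Ito's limiting distribution of the criterion-function estimator.

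*Keywords:* partial identification, Hausdorff metric, local asymptotic minimax, exact penalization.

*JEL Classification Codes:* C13, C14.

## 1. Introduction

Does an efficiency bound for a set require a decision theory for sets? Ito (2026) considers an identified set $\Theta_I$ in the interior of a compact parameter space. It is defined by finitely many moment equalities and inequalities that are continuously differentiable near $\Theta_I$ and have linearly independent binding gradients. The main theorem of that paper, Theorem 4.12, bounds the local worst-case Hausdorff risk of a set estimator from below. The bound is the expected loss at the largest normal component of a continuous Gaussian field on $\Theta_I$.

The original proof treats the estimator as an infinite-dimensional object. It applies to estimators that agree, up to $o_P(n^{-1/2})$, with a displacement of $\Theta_I$ by $n^{-1/2}$ times a uniformly tight continuous field. Its geometric part uses the theory of positive reach, a partition of unity and an error bound from metric regularity. Its statistical part uses an asymptotic representation theorem in a function space, the Prékopa–Leindler inequality and Dudley's entropy bound.

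This paper proves the theorem without those tools. The result, Theorem 4.5 below, has the same conclusion for the same loss functions. It covers every measurable set estimator and does not assume positive reach.

**Theoretical framework.** If a real-valued functional $F$ of sets is 1-Lipschitz for the Hausdorff metric $d_H$, then any set estimator $T_n$ satisfies

$$|F(T_n)-F(\Theta_I(P))|\le d_H(T_n,\Theta_I(P)).$$

A lower bound for estimating finitely many numbers $F_i(\Theta_I(P))$ in the maximum norm is therefore a lower bound for estimating the set. The task is to find functionals that lose nothing to first order.

For each point of $\Theta_I$ and each normal direction, I take the corresponding linear combination of the restrictions, subtract a quadratic term, and maximize locally over the set. Two inequalities give the derivative of this maximum along a path of distributions, and the derivative is exactly the normal displacement (Lemma 4.1). The classical finite-dimensional bound then applies. I include its proof (Lemma 4.2), so no minimax theorem is taken as given.

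The paper also covers two companions of the main theorem. Theorem 4.4 extends Ito's Theorem 4.6, on likelihood models whose identified set is finite or a smooth manifold without boundary, to all estimators. Theorem 5.3 recovers Ito's Theorem 5.6, the limiting distribution for moment inequalities under a Donsker condition, without second derivatives or a degeneracy condition.

**1.1. Literature.** The closest work is Ito (2026), to which the formulas for both bounds and for the limiting distribution are due. I follow its formulation and its choice of paths through the true distribution, and I use none of its lemmas. I know of no other proof of its main theorem.

For convex identified sets, Kaido and Santos (2014) derive an efficiency bound through the support function, following the approach to inference of Beresteanu and Molinari (2008). The functionals below are local, nonlinear substitutes for the support function. Reduction to finitely many functionals is standard for parameters in a Banach space, where the functionals are linear (van der Vaart and Wellner, 1996, Chapter 3.11). The finite-dimensional bound belongs to Hájek (1972) and Le Cam (1972). My proof of it is the familiar averaging argument; compare Ibragimov and Has'minskii (1981, Section II.12).

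Two ideas come from optimization. Replacing a constraint by a distance penalty is exact penalization (Clarke, 1983, Proposition 2.4.3; Burke, 1991). Differentiating an optimal value through its Lagrangian is an envelope argument (Gauvin and Dubeau, 1982; Shapiro, 1991); Cho and Russell (2018) use value-function derivatives for inference under partial identification. My contribution is to combine these devices so that they recover the full Hausdorff bound.

For a set defined by one inequality, limit laws for Hausdorff-type distances appear in Molchanov (1998) and Chernozhukov et al. (2015). Section 5 uses the same kind of linearization, with a separation argument to handle corners. The estimator belongs to the class studied by Chernozhukov et al. (2007).

**1.2. Organization.** Section 2 shows the idea on an annulus. Section 3 states the assumptions. Section 4 contains the lower bounds and Section 5 the limiting distribution. Section 6 discusses their scope. Appendix A states the classical facts used, and Appendix B gives the proofs. The proof of the main theorem consists of Appendices B.1 and B.3.

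## 2. Motivating example

Let $X$ have mean and variance one under $P_0$, and consider

$$\Theta_I(P)=\{\theta\in\mathbb R^2:\ \mathbb E_PX\le\|\theta\|\le2\}.$$

When $0<\mathbb E_PX<2$, the convex hull of this annulus is a fixed disk. Its support function therefore misses all the statistical uncertainty.

The distance from the origin captures it. Indeed $d(0,\Theta_I(P))=\mathbb E_PX$, so

$$|d(0,T_n)-\mathbb E_PX|\le d_H(T_n,\Theta_I(P)).$$

Every set estimator thus yields an estimator of a mean with no larger error. The classical bound for a mean applies, however irregular $T_n$ is. In general, different parts of the boundary move by different amounts, and a separate functional is needed for each point and normal direction.

## 3. Modeling framework

**3.1. Problem settings.** The observations $X_1,\dots,X_n$ are i.i.d. on a Borel subset $\mathcal X$ of a Euclidean space, with true law $P_0$. Write $Pg=\int g\,dP$, and let $L_0^2$ be the mean-zero subspace of $L^2(P_0)$. Let $\Theta\subset\mathbb R^{d_\theta}$ be compact. Given measurable $m:\Theta\times\mathcal X\to\mathbb R^{d_m}$ and a known $q:\mathbb R^{d_m}\to\mathbb R^{d_q}$, put $\Phi(\theta,P)=q(Pm(\theta,\cdot))$. For a partition $\mathcal J_1\cup\mathcal J_2$ of $\{1,\dots,d_q\}$, define

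$$\Theta_I(P)=\{\theta\in\Theta:\ \Phi_j(\theta,P)=0\text{ for }j\in\mathcal J_1,\ \ \Phi_j(\theta,P)\le0\text{ for }j\in\mathcal J_2\}.$$

I abbreviate

$$\Theta_I=\Theta_I(P_0),\qquad \mu(\theta)=P_0m(\theta,\cdot),\qquad \tilde m_\theta=m(\theta,\cdot)-\mu(\theta),\qquad f=q\circ\mu .$$

The Jacobian of $f$ is $G$. The restrictions binding at $\vartheta\in\Theta_I$, including the equalities, form the set $\mathcal B(\vartheta)=\{j:f_j(\vartheta)=0\}$.

**Assumption 3.1.**

(i) $\Theta_I$ is non-empty and lies in the interior $\Theta^o$.

(ii) Each $m(\theta,\cdot)$ is $P_0$-integrable. There is a set $\mathcal S\subset L^2_0$ of bounded functions with dense linear span such that $\mu$ and each map $\theta\mapsto P_0[m(\theta,\cdot)s]$, $s\in\mathcal S$, are continuous on $\Theta$ and $C^1$ near $\Theta_I$.

(iii) At every $\vartheta\in\Theta_I$, the rows of $G(\vartheta)$ indexed by $\mathcal B(\vartheta)$ are linearly independent.

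(iv) The map $q$ is continuous everywhere and $C^1$ near $\mu(\Theta_I)$.

(v) $P_0\|m(\vartheta,\cdot)\|^2<\infty$ for $\vartheta\in\Theta_I$.

Ito's Assumption 4.9 consists of these conditions together with positive reach, a bracketing entropy bound and $L^2$-continuity of $m$ on $\Theta_I$.

Let $\mathcal K$ be the space of non-empty compact subsets of $\mathbb R^{d_\theta}$ with the metric $d_H$. A *set estimator* is any Borel map $T_n:\mathcal X^n\to\mathcal K$. A *loss function* is any non-decreasing, lower semicontinuous $l:[0,\infty)\to[0,\infty)$.

**3.2. Local perturbations.** For bounded $z:\Theta\to\mathbb R^{d_m}$, let $K_n(z)$ be the set defined like $\Theta_I$, with $q(\mu+z/\sqrt n)$ in place of $f$. Fix a compact neighborhood $U\subset\Theta^o$ of $\Theta_I$ such that $\mu$ is $C^1$ near $U$ and $q$ is $C^1$ near $\mu(U)$.

Suppose $z_n\to z$ uniformly with $z$ continuous, and put $f_n=q(\mu+z_n/\sqrt n)$. Uniform continuity on compact sets and the mean value theorem give

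$$f_n\to f\ \text{ uniformly on }\Theta,\qquad \sqrt n\,(f_n-f)\to\dot f_z:=\nabla q(\mu)\,z\ \text{ uniformly on }U. \tag{1}$$

**3.3. Normal directions.** The tangent cone of $\Theta_I$ at $\vartheta$ consists of the limits of $(x_i-\vartheta)/t_i$ with $x_i\in\Theta_I$ and $t_i\downarrow0$. Its polar is the normal cone $N(\vartheta)$. Let $\mathcal C(\Theta_I)$ be the space of continuous maps $v:\Theta_I\to\mathbb R^{d_\theta}$. Ito's bounds are expressed through the seminorm

$$\|v\|_\perp=\sup\{|u^\top v(\vartheta)|:\ \vartheta\in\Theta_I,\ u\in N(\vartheta),\ \|u\|\le1\}.$$

The supremum is unchanged if one requires $\|u\|<1$. Accordingly, let

$$\Lambda=\big\{(\vartheta,\lambda)\in\Theta_I\times\mathbb R^{d_q}:\ \lambda_j=0\text{ for }j\notin\mathcal B(\vartheta),\ \ \lambda_j\ge0\text{ for }j\in\mathcal J_2,\ \ \|G(\vartheta)^\top\lambda\|<1\big\}.$$

The Lagrange multiplier rule (Fact A.1) gives

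$$\|v\|_\perp=\sup_{(\vartheta,\lambda)\in\Lambda}|\lambda^\top G(\vartheta)v(\vartheta)|. \tag{2}$$

Let $\mathcal G$ be the centered Gaussian process on $L^2_0$ with covariance $P_0(ss')$. Applying it componentwise, set

$$D(\vartheta)=\nabla q(\mu(\vartheta))\,\mathcal G(\tilde m_\vartheta).$$

As in Ito (2026), the main theorem concerns a random element $V$ of $\mathcal C(\Theta_I)$ such that

$$\big(G(\vartheta)V(\vartheta)\big)_j=-D_j(\vartheta)\quad\text{a.s., for each }\vartheta\in\Theta_I\text{ and }j\in\mathcal B(\vartheta). \tag{3}$$

**Remark 3.2.** Such a $V$ exists whenever $D$ has a continuous version, as it does under Ito's assumptions. Consider the matrix $M=GG^\top+\operatorname{diag}(f_j^2)$, which goes back to Glad and Polak (1979). It is positive definite on $\Theta_I$ by Assumption 3.1 (iii). For continuous $\eta:\Theta_I\to\mathbb R^{d_q}$, the field $v=G^\top M^{-1}\eta$ is continuous and satisfies $(Gv)_j=\eta_j$ wherever $f_j=0$. Taking $\eta=-D$ gives $V$. By (2), the construction also shows that $\sup_\Lambda|\lambda^\top\eta(\vartheta)|$ is finite.

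## 4. Efficiency bounds for the identified set

**4.1. Reduction to a Euclidean parameter.** Fix a point $\vartheta$, and write $B_r$ for the closed ball of radius $r$ around it. Let $g$ be real-valued and $C^1$ near $\vartheta$, with $\|\nabla g(\vartheta)\|<1$. For all small $\delta>0$, the function

$$\tilde g(y)=g(y)-\|y-\vartheta\|^2$$

is 1-Lipschitz on $B_{3\delta}$. For such a $\delta$ and a non-empty bounded set $A$, define

$$F(A)=\max_{y\in B_\delta}\{\tilde g(y)-d(y,A)\}. \tag{4}$$

**Lemma 4.1** (Scalar functionals). *The functional $F$ is 1-Lipschitz for $d_H$. Moreover, let $K_n\in\mathcal K$, let $b$ be continuous on $B_{3\delta}$, and suppose that*

(i) *$\sqrt n\,g\le b+o(1)$ uniformly on $K_n\cap B_{3\delta}$;*

(ii) *some $y_n\in K_n$ satisfy $\|y_n-\vartheta\|=O(n^{-1/2})$ and $\sqrt n\,g(y_n)\to b(\vartheta)$.*

*Then $\sqrt n\,F(K_n)\to b(\vartheta)$.*

*Proof.* In Appendix B.1. □

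The lemma asks for one inequality on $K_n$ and one point of $K_n$ at which it is nearly tight. There is no need to describe how the whole set moves.

The next lemma is the Hájek–Le Cam bound, applied to functionals of a set estimator. Let $s=(s_1,\dots,s_{d_a})^\top$ be orthonormal in $L_0^2$, and put $Z_n=n^{-1/2}\sum_is(X_i)$. For each $a\in\mathbb R^{d_a}$ and all large $n$, let $P_{n,a}$ be a law on $\mathcal X$ and $K_{n,a}$ a non-empty bounded set. Let $L_{n,a}$ be the density of the absolutely continuous part of $P_{n,a}^n$ with respect to $P_0^n$.

**Lemma 4.2** (Finite-dimensional bound). *Let $\mathbf F=(F_1,\dots,F_k)^\top$ have components that are 1-Lipschitz for $d_H$, and let $\Gamma$ be a $k\times d_a$ matrix. Suppose that, for every $a$,*

$$L_{n,a}=\exp\big(a^\top Z_n-\|a\|^2/2\big)+o_{P_0}(1) \tag{5}$$

*and $\sqrt n\,\mathbf F(K_{n,a})\to\Gamma a$. Then, for all set estimators $T_n$ and every bounded Lipschitz loss function $l$,*

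$$\sup_{A\subset\mathbb R^{d_a}\text{ finite}}\ \liminf_{n\to\infty}\ \max_{a\in A}\ \mathbb E_{P_{n,a}^n}\,l\big(\sqrt n\,d_H(T_n,K_{n,a})\big)\ \ge\ \mathbb E\,l(\|\Gamma Z\|_\infty),$$

*where $Z$ is standard normal in $\mathbb R^{d_a}$.*

*Proof.* In Appendix B.1. □

**4.2. Likelihood models.** In this subsection only, $P_0$ belongs to a model $\{P_\theta:\theta\in\Theta^o\}$ with densities $p_\theta$ relative to a σ-finite measure $\nu$. Its density is $p_0$, and $\Theta_I(P)=\{\theta\in\Theta^o:P_\theta=P\}$. The following condition collects Ito's Assumptions 4.2 and 4.5.

**Assumption 4.3.**

(i) $\Theta_I$ is finite, or is a compact smooth embedded submanifold without boundary of dimension less than $d_\theta$.

(ii) There are linearly independent $s_1,\dots,s_{d_a}\in L^2(P_0)$, a linear map $\Upsilon:\mathbb R^{d_a}\to\mathcal C(\Theta_I)$, and a surjection $(\theta,h)\mapsto a$ from $\Theta_I\times\mathbb R^{d_\theta}$ onto $\mathbb R^{d_a}$, such that for every $(\theta,h)$,

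$$\sqrt n\,\big(\sqrt{p_{\theta+h/\sqrt n}}-\sqrt{p_0}\big)\to\tfrac12(a^\top s)\sqrt{p_0}\quad\text{in }L^2(\nu),$$

$$\sqrt n\,d_H\Big(\Theta_I(P_{\theta+h/\sqrt n}),\ \{x+(\Upsilon a)(x)/\sqrt n:x\in\Theta_I\}\Big)\to0. \tag{6}$$

**Theorem 4.4** (Minimax bound in likelihood models). *Under Assumption 4.3, let $I=P_0ss^\top$ and $Z\sim N(0,I^{-1})$. For all set estimators $T_n$ and every loss function $l$,*

$$\sup_{A}\ \liminf_{n\to\infty}\ \max_{(\theta,h)\in A}\ \mathbb E_{P^n_{\theta+h/\sqrt n}}\,l\Big(\sqrt n\,d_H\big(T_n,\Theta_I(P_{\theta+h/\sqrt n})\big)\Big)\ \ge\ \mathbb E\,l(\|\Upsilon Z\|_\perp),$$

*where $A$ ranges over the non-empty finite subsets of $\Theta_I\times\mathbb R^{d_\theta}$.*

*Proof.* In Appendix B.2. □

**4.3. General moment conditions.** Return to the model of Section 3. A *basic neighborhood* of $P_0$, in the sense of Chamberlain (1987), is a set of laws

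$$\mathcal N=\{P:\ |Pe_i-P_0e_i|<\epsilon_i,\ i=1,\dots,r\},$$

where the $e_i$ are measurable and $P_0$-integrable and the $\epsilon_i$ are positive.

**Theorem 4.5** (Minimax bound under moment restrictions). *Let Assumption 3.1 hold, and let $V$ be a random element of $\mathcal C(\Theta_I)$ satisfying (3). For all set estimators $T_n$, every loss function $l$ and every basic neighborhood $\mathcal N$ of $P_0$,*

$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal N:\ \Theta_I(P)\in\mathcal K}\ \mathbb E_{P^n}\,l\big(\sqrt n\,d_H(T_n,\Theta_I(P))\big)\ \ge\ \mathbb E\,l(\|V\|_\perp).$$

*Proof.* In Appendix B.3. □

Theorem 4.5 contains Ito's Theorem 4.12. The proof first fixes finitely many normal directions and only then chooses the scores. It therefore approximates just finitely many functions in $L^2(P_0)$, which is why no entropy bound enters.

**Example 4.6** (A set without positive reach). Let $X$ have mean zero and finite variance under $P_0$, let $\Theta=[-2,2]^2$, and take

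$$\Theta_I(P)=\{\theta:\ \theta_2\le|\theta_1|^{3/2}+\mathbb E_PX,\ \ \|\theta\|^2\le1\}.$$

Assumption 3.1 holds and $D$ is constant in $\vartheta$, so Theorem 4.5 applies. For small $\epsilon>0$, the point $(0,\epsilon)$ is closer to $(t,|t|^{3/2})$ than to the origin when $t\neq0$ is small enough. By symmetry it has at least two nearest points in $\Theta_I$. Hence positive reach fails.

## 5. Limiting distribution of the set estimator

**5.1. Setting.** Suppose that all restrictions are inequalities. With $\mathbb P_n$ the empirical measure and $W_n(\theta)$ a weighting matrix, define

$$Q_n(\theta)=\big\|W_n(\theta)^{1/2}[\Phi(\theta,\mathbb P_n)]_+\big\|,\qquad \widehat\Theta_I=\{\theta\in\Theta:\ Q_n(\theta)\le\textstyle\inf_\Theta Q_n\}.$$

**Assumption 5.1.** (i) $\mathcal J_1=\emptyset$. (ii) The moment functions are $P_0$-Donsker: the process $\xi_n(\theta)=\sqrt n(\mathbb P_n-P_0)m(\theta,\cdot)$ converges weakly in $\ell^\infty(\Theta)^{d_m}$ to a tight version $\xi$ of $\theta\mapsto\mathcal G(\tilde m_\theta)$. (iii) With probability tending to one, $W_n(\theta)$ is positive definite for all $\theta\in\Theta$.

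These conditions follow from the hypotheses of Ito's Theorem 5.6.

**5.2. Limiting distribution.** The geometric input is a deterministic derivative. Perturbing both sets lets one argument cover both directed distances.

**Lemma 5.2** (Derivative of the directed distance). *Let Assumption 3.1 hold with $\mathcal J_1=\emptyset$. Let $z_n\to z$ and $z_n'\to z'$ uniformly on $\Theta$, with $z$ and $z'$ continuous. Then $K_n(z_n)$ and $K_n(z_n')$ are non-empty for large $n$, and*

$$\sqrt n\sup_{x\in K_n(z_n)}d\big(x,K_n(z_n')\big)\ \to\ \sup_{(\vartheta,\lambda)\in\Lambda}\lambda^\top\big(\dot f_{z'}(\vartheta)-\dot f_z(\vartheta)\big).$$

*Proof.* In Appendix B.4. □

**Theorem 5.3** (Limiting distribution). *Let Assumptions 3.1 and 5.1 hold, and take the version $D=\nabla q(\mu)\xi$. Then $D$ has continuous paths on $\Theta_I$, and*

$$\sqrt n\,d_H(\widehat\Theta_I,\Theta_I)\ \rightsquigarrow\ \sup_{\vartheta\in\partial\Theta_I}\sup\Big\{|\alpha^\top D_{\mathcal B(\vartheta)}(\vartheta)|:\ \alpha\ge0,\ \|G_{\mathcal B(\vartheta)}(\vartheta)^\top\alpha\|=1\Big\},$$

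*where the subscript selects the binding rows. The limit equals $\|V\|_\perp$, with $V$ as in Remark 3.2.*

*Proof.* In Appendix B.4. □

The sample moments may be discontinuous in $\theta$, and no preliminary rate of convergence is needed.

## 6. Discussion

Under the conditions above, the Hausdorff bound is a supremum of classical bounds for Euclidean parameters. The functionals (4) are defined on every compact set, so the reduction places no condition on the shape of the estimator.

Two limits of scope remain. As in Ito (2026), linear independence of the binding gradients excludes over-identifying equalities. Also, Theorem 5.3 concerns convergence in law under $P_0$. It does not assert convergence of the estimator's worst-case risk over a neighborhood.

# Appendices

## A. Some primers

**A.1. Notation.** The Euclidean norm is $\|\cdot\|$ and the maximum norm is $\|\cdot\|_\infty$. For non-empty bounded sets, $d(y,A)=\inf_{x\in A}\|y-x\|$, and $d_H(A,A')$ is the larger of $\sup_{x\in A}d(x,A')$ and $\sup_{x\in A'}d(x,A)$. The triangle inequality gives

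$$|d(y,A)-d(y,A')|\le d_H(A,A'). \tag{A.1}$$

Weak convergence $\rightsquigarrow$ is understood with outer expectations where necessary.

**A.2. Classical facts.** The main theorem uses only the first two of the following facts.

**Fact A.1** (Multiplier rule; Rockafellar and Wets, 1998, Theorem 6.14). Under Assumption 3.1, $N(\vartheta)$ consists of the vectors $G(\vartheta)^\top\lambda$ with $\lambda_j=0$ for $j\notin\mathcal B(\vartheta)$ and $\lambda_j\ge0$ for $j\in\mathcal J_2$.

Indeed, the binding $f_j$ extend to a $C^1$ coordinate system near $\vartheta$, in which $\Theta_I$ is locally a product of points, half-lines and lines.

**Fact A.2** (Anderson, 1955; van der Vaart, 1998, Lemma 8.5). Let $Y$ be a centered Gaussian vector, possibly degenerate. Let $\ell\ge0$ be bounded and continuous, with convex sublevel sets symmetric about zero. Then $\mathbb E\,\ell(y-Y)\ge\mathbb E\,\ell(Y)$ for every $y$.

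**Fact A.3** (van der Vaart and Wellner, 1996, Lemma 3.10.11). If probability densities satisfy $\sqrt n(\sqrt{p_n}-\sqrt{p_0})\to\frac12s\sqrt{p_0}$ in $L^2(\nu)$ for a real function $s$, then $P_0s=0$ and

$$\sum_{i\le n}\log\frac{p_n}{p_0}(X_i)=\frac1{\sqrt n}\sum_{i\le n}s(X_i)-\tfrac12P_0s^2+o_{P_0}(1).$$

**Fact A.4** (van der Vaart and Wellner, 1996, Example 1.5.10). Under Assumption 5.1 (ii), the set $\{\tilde m_\theta:\theta\in\Theta\}$ is totally bounded in $L^2(P_0)$. Almost every path of $\xi$ is uniformly continuous for the semimetric $\|\tilde m_\theta-\tilde m_{\theta'}\|_{L^2(P_0)}$.

**Fact A.5** (Extended continuous mapping; van der Vaart and Wellner, 1996, Theorem 1.11.1). Let $H_n$ be real functions on a metric space and $H$ a real function on a subset $\mathbb D_0$. Suppose $H_n(z_n)\to H(z)$ whenever $z_n\to z\in\mathbb D_0$. If $\xi_n\rightsquigarrow\xi$, where $\xi$ is tight, Borel measurable and $\mathbb D_0$-valued, then $H_n(\xi_n)\rightsquigarrow H(\xi)$.

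## B. Proofs

### B.1. Proofs for Section 4.1

*Proof of Lemma 4.1.* The Lipschitz property follows from (A.1).

For large $n$ we have $y_n\in B_\delta$, and so

$$\sqrt n\,F(K_n)\ge\sqrt n\,\tilde g(y_n)\to b(\vartheta).$$

For the reverse bound, let $y\in B_\delta$ and let $x$ be a nearest point of $K_n$ to $y$. Then $\|x-y\|\le\|y_n-y\|\le2\delta$, so $x\in B_{3\delta}$. Since $\tilde g$ is 1-Lipschitz there, $\tilde g(y)-d(y,K_n)\le\tilde g(x)$. Condition (i) now gives

$$\sqrt n\,F(K_n)\le\max_{x\in B_{3\delta}}\big\{b(x)-\sqrt n\,\|x-\vartheta\|^2\big\}+o(1).$$

The right side tends to $b(\vartheta)$, because $b$ is bounded and continuous. □

*Proof of Lemma 4.2.* Rescale so that $l\le1$, and call the left side of the claim $\mathcal R$. Put $\ell(y)=l(\|y\|_\infty)$ and $Y_n=\sqrt n\,\mathbf F(T_n)$. Let $\phi$ be the density of $Z$. Fix $R>0$ and define

$$w_n(a)=\mathbb 1\{\|Z_n\|\le R\}\frac{\phi(a-Z_n)}{\phi(Z_n)},\qquad r_n(a)=\mathbb E_{P_0^n}\big[\ell(Y_n-\Gamma a)\,w_n(a)\big].$$

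The ratio of densities is the exponential in (5). Hence $(w_n(a)-L_{n,a})_+$ tends to zero in probability. It is bounded by $e^{R^2/2}$, so its mean tends to zero as well. Also $\|Y_n-\Gamma a\|_\infty\le\sqrt n\,d_H(T_n,K_{n,a})+o(1)$, with a non-random remainder. Therefore, for each $a$,

$$\mathbb E_{P_{n,a}^n}\,l\big(\sqrt n\,d_H(T_n,K_{n,a})\big)\ \ge\ \mathbb E_{P_0^n}\big[\ell(Y_n-\Gamma a)L_{n,a}\big]-o(1)\ \ge\ r_n(a)-o(1).$$

Since $\ell$ and $\phi$ are bounded and Lipschitz, the functions $r_n$ have a common Lipschitz constant. Taking $A$ to be finer and finer finite nets of the ball $C=\{\|a\|\le R+\sqrt R\}$ gives

$$\mathcal R\ge\liminf_n\frac1{\operatorname{vol}C}\int_Cr_n(a)\,da.$$

For any $y$ and any $\|z\|\le R$, Fact A.2 gives

$$\begin{aligned}\int_C\ell(y-\Gamma a)\,\phi(a-z)\,da&\ge\mathbb E\,\ell(y-\Gamma z-\Gamma Z)-\Pr(\|Z\|>\sqrt R)\\&\ge\mathbb E\,\ell(\Gamma Z)-\Pr(\|Z\|>\sqrt R)=:c_R.\end{aligned}$$

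By Fubini's theorem and the central limit theorem,

$$\int_Cr_n(a)\,da\ \ge\ c_R\,\mathbb E_{P_0^n}\frac{\mathbb 1\{\|Z_n\|\le R\}}{\phi(Z_n)}\ \to\ c_R\operatorname{vol}\{\|z\|\le R\}.$$

Thus $\mathcal R\ge c_R(1+R^{-1/2})^{-d_a}$. Let $R\to\infty$. □

*Reduction of the loss.* It suffices to prove Theorems 4.4 and 4.5 for bounded Lipschitz loss functions. Any loss function $l$ is left-continuous, so the bounded Lipschitz loss functions

$$l_j(x)=j\int_{x-1/j}^x\min\{l(y\vee0),\,j\}\,dy$$

satisfy $l_j\le l$ and $l_j\to l$ pointwise. The risk under $l$ dominates the risk under $l_j$, and Fatou's lemma passes the lower bound to the limit.

### B.2. Proofs for Section 4.2

*Proof of Theorem 4.4.* Let $l$ be bounded and Lipschitz. Replacing $(s,a,\Upsilon)$ by $(I^{-1/2}s,\,I^{1/2}a,\,\Upsilon I^{-1/2})$, we may take $I$ to be the identity. For each $a$, choose a preimage $(\theta,h)$ and put $P_{n,a}=P_{\theta+h/\sqrt n}$ and $K_{n,a}=\Theta_I(P_{n,a})$. Fact A.3 gives $P_0s=0$ and (5).

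Fix $\vartheta\in\Theta_I$ and $u\in N(\vartheta)$ with $\|u\|<1$. Near $\vartheta$, the set $\Theta_I$ is the zero set of a smooth submersion, whose component gradients span $N(\vartheta)$. If $\Theta_I$ is finite, use $y\mapsto y-\vartheta$. A linear combination $g$ of the components therefore has $\nabla g(\vartheta)=u$ and vanishes on $\Theta_I$ near $\vartheta$. Define $F$ by (4), with $\delta$ so small that $B_{4\delta}$ lies in this neighborhood.

Given $a$, extend $v=\Upsilon a$ continuously to $\mathbb R^{d_\theta}$. Put $b=\nabla g^\top v$ and $K_n=\{x+v(x)/\sqrt n:x\in\Theta_I\}$. If $y=x+v(x)/\sqrt n\in K_n\cap B_{3\delta}$ and $n$ is large, then $x\in B_{4\delta}$ and $g(x)=0$. The mean value theorem gives $\sqrt n\,g(y)=b(y)+o(1)$, uniformly in such $y$. Lemma 4.1 thus applies with $y_n=\vartheta+v(\vartheta)/\sqrt n$. Together with (6), it yields

$$\sqrt n\,F(K_{n,a})\to u^\top(\Upsilon a)(\vartheta).$$

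Take a dense sequence $(\vartheta_i,u_i)$ among such pairs. Lemma 4.2, applied to the first $k$ functionals, gives the lower bound

$$\mathbb E\,l\Big(\max_{i\le k}|u_i^\top(\Upsilon Z)(\vartheta_i)|\Big).$$

As $k\to\infty$, this increases to $\mathbb E\,l(\|\Upsilon Z\|_\perp)$. □

### B.3. Proofs for Section 4.3

*Proof of Theorem 4.5.* Let $l$ be bounded and Lipschitz.

*Step 1: finitely many directions.* Take a dense sequence $(\vartheta_i,\lambda_i)$ in $\Lambda$ and put

$$\psi_i=-\lambda_i^\top\nabla q(\mu(\vartheta_i))\,\tilde m_{\vartheta_i}\in L_0^2.$$

By (2), (3), the linearity of $\mathcal G$ and the continuity of $GV$,

$$\|V\|_\perp=\sup_i|\mathcal G(\psi_i)|\quad\text{a.s.} \tag{B.1}$$

If $L^2_0=\{0\}$, the bound is $l(0)$ and there is nothing to prove. Otherwise fix $k\ge1$ and $\epsilon>0$. Choose orthonormal $s_1,\dots,s_{d_a}$ in the span of $\mathcal S$ so that the orthogonal projection $\Pi$ onto their span satisfies $\|\psi_i-\Pi\psi_i\|_{L^2(P_0)}\le\epsilon$ for $i\le k$.

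*Step 2: the paths.* For $a\in\mathbb R^{d_a}$, let

$$dP_{n,a}=(1+a^\top s/\sqrt n)\,dP_0,\qquad K_{n,a}=\Theta_I(P_{n,a}).$$

Since $s$ is bounded, $P_{n,a}$ is a probability measure in $\mathcal N$ for large $n$. Expanding the logarithm gives

$$\log L_{n,a}=a^\top Z_n-\frac1{2n}\sum_{i\le n}\big(a^\top s(X_i)\big)^2+O(n^{-1/2}),$$

so (5) follows from the law of large numbers.

We have $K_{n,a}=K_n(z)$ with $z(\theta)=P_0[m(\theta,\cdot)\,a^\top s]$. By Assumption 3.1 (ii), $z$ is continuous on $\Theta$ and $C^1$ near $\Theta_I$. In particular $f_n=q(\mu+z/\sqrt n)$ is continuous and $K_{n,a}$ is compact.

*Step 3: the functionals.* Fix $(\vartheta,\lambda)=(\vartheta_i,\lambda_i)$ and take $g=\lambda^\top f$. Then $\|\nabla g(\vartheta)\|<1$. Define $F_i$ by (4), with $B_{3\delta}\subset U$. This functional does not depend on $a$.

With $b=-\lambda^\top\dot f_z$, expansion (1) reads

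$$\sqrt n\,g=\sqrt n\,\lambda^\top f_n+b+o(1)\quad\text{uniformly on }U. \tag{B.2}$$

On $K_{n,a}$ we have $\lambda^\top f_n\le0$, because the equality components of $f_n$ vanish and $\lambda_j\ge0$ for $j\in\mathcal J_2$. This gives condition (i) of Lemma 4.1.

For condition (ii), consider the equations

$$q_j\big(\mu(y)+t\,z(y)\big)=0,\qquad j\in\mathcal B(\vartheta).$$

They hold at $(y,t)=(\vartheta,0)$, where their Jacobian in $y$ has full row rank. The implicit function theorem provides a $C^1$ curve of solutions $y(t)$ with $y(0)=\vartheta$. If no restriction binds, take $y(t)=\vartheta$. Put $y_n=y(n^{-1/2})=\vartheta+O(n^{-1/2})$. For large $n$, this point lies in $\Theta$ and the restrictions slack at $\vartheta$ remain slack. Thus $y_n\in K_{n,a}$, which also shows $K_{n,a}\in\mathcal K$. Since $\lambda^\top f_n(y_n)=0$, (B.2) gives condition (ii).

Lemma 4.1 and $P_0s=0$ now yield

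$$\sqrt n\,F_i(K_{n,a})\to b(\vartheta)=P_0[\psi_i\,a^\top s].$$

*Step 4: the bound.* Apply Lemma 4.2 with $\Gamma_{ij}=P_0[\psi_is_j]$. The vector $\Gamma Z$ has the law of $(\mathcal G(\Pi\psi_i))_{i\le k}$. For each finite $A$, the laws $P_{n,a}$, $a\in A$, eventually belong to the class in the theorem. Hence the left side of the theorem is at least

$$\mathbb E\,l\Big(\max_{i\le k}|\mathcal G(\Pi\psi_i)|\Big)\ \ge\ \mathbb E\,l\Big(\max_{i\le k}|\mathcal G(\psi_i)|\Big)-\operatorname{Lip}(l)\,k\epsilon,$$

where we used $\mathbb E|\mathcal G(\psi_i-\Pi\psi_i)|\le\epsilon$. Let $\epsilon\to0$ and then $k\to\infty$. Monotone convergence and (B.1) complete the proof. □

### B.4. Proofs for Section 5

*Proof of Lemma 5.2.* Write $K_n,K_n'$ for the two sets, $f_n,f_n'$ for their constraint functions, and $\eta=\dot f_z$, $\eta'=\dot f_{z'}$. Let $\gamma$ be the claimed limit. It is non-negative because $\lambda=0$ is allowed.

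If $x_n\to\vartheta\in\Theta_I$ and $v_n$ is bounded, then (1) and the mean value theorem give

$$\sqrt n\,\big\{f_n(x_n+v_n/\sqrt n)-f(x_n)\big\}=Gv_n+\eta+o(1), \tag{B.3}$$

and likewise for $f_n'$ and $\eta'$. Here and below, $G,\eta,\eta'$ are evaluated at $\vartheta$. For large $n$, these points lie in $\Theta$ and satisfy every restriction that is slack at $\vartheta$. Only $j\in\mathcal B(\vartheta)$ needs checking.

*Non-emptiness.* Given $\vartheta\in\Theta_I$ and $\epsilon>0$, linear independence provides $v$ with $(Gv+\eta)_j=-\epsilon$ for $j\in\mathcal B(\vartheta)$. By (B.3), $\vartheta+v/\sqrt n\in K_n$ for large $n$. The same argument applies to $K_n'$. Put $\rho_n=\sqrt n\sup_{x\in K_n}d(x,K_n')$.

*Lower bound.* Let $(\vartheta,\lambda)\in\Lambda$, with $v$ as above. There is $w_n$ with $\|w_n\|\le\rho_n+1/n$ and $\vartheta+(v+w_n)/\sqrt n\in K_n'$. Recall that $\lambda\ge0$, $\lambda^\top f(\vartheta)=0$ and $\|G^\top\lambda\|<1$. Along any subsequence on which $\rho_n$ is bounded, (B.3) gives

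$$0\ \ge\ \lambda^\top\{G(v+w_n)+\eta'\}+o(1)\ \ge\ \lambda^\top(\eta'-\eta)-\epsilon\sum_j\lambda_j-\rho_n+o(1).$$

Letting $\epsilon\to0$ and taking the supremum over $\Lambda$ shows $\liminf\rho_n\ge\gamma$.

*Upper bound.* Suppose that, for some $r>\gamma$ and along a subsequence, points $x_n\in K_n$ satisfy $\sqrt n\,d(x_n,K_n')>r$. By compactness we may assume $x_n\to\vartheta$, and (1) gives $\vartheta\in\Theta_I$. I claim that some $v$ with $\|v\|\le r$ satisfies

$$(Gv+\eta'-\eta)_j<0\quad\text{for all }j\in\mathcal B(\vartheta). \tag{B.4}$$

If not, the convex set $\{(Gv+\eta'-\eta)_{\mathcal B(\vartheta)}:\|v\|\le r\}$ misses the open negative orthant. Separation gives a non-zero $\lambda\ge0$, supported on $\mathcal B(\vartheta)$, with $\lambda^\top(Gv+\eta'-\eta)\ge0$ whenever $\|v\|\le r$. Thus $\lambda^\top(\eta'-\eta)\ge r\|G^\top\lambda\|$. Since $G^\top\lambda\ne0$, rescaling $\lambda$ so that $\|G^\top\lambda\|\uparrow1$ gives $\gamma\ge r$, which is false.

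For $v$ as in (B.4), expansion (B.3) gives

$$\sqrt n\,\{f_n'(x_n+v/\sqrt n)-f_n(x_n)\}\to Gv+\eta'-\eta .$$

As $f_n(x_n)\le0$, it follows that $x_n+v/\sqrt n\in K_n'$ for large $n$. This contradicts the choice of $x_n$. □

*Proof of Theorem 5.3.* First, $\xi$ has continuous paths on $\Theta$. Let $\theta_i\to\theta$. By Fact A.4, the sequence $\tilde m_{\theta_i}$ is relatively compact in $L^2(P_0)$. By Assumption 3.1 (ii), each limit point has the same inner products with $\mathcal S$ as $\tilde m_\theta$. It also has mean zero, so it equals $\tilde m_\theta$. Thus $\theta\mapsto\tilde m_\theta$ is continuous, and Fact A.4 gives the continuity of $\xi$ and of $D$.

For bounded $z$, define $H_n(z)=\sqrt n\,d_H(K_n(z),\Theta_I)$, with $H_n(z)=-1$ if $K_n(z)$ is empty. Let $z_n\to z$ uniformly, with $z$ continuous. Since $K_n(0)=\Theta_I$, Lemma 5.2 applied to $(z_n,0)$ and to $(0,z_n)$ gives

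$$H_n(z_n)\to H(z):=\sup_{(\vartheta,\lambda)\in\Lambda}|\lambda^\top\dot f_z(\vartheta)|.$$

This limit is finite by Remark 3.2. Fact A.5 yields $H_n(\xi_n)\rightsquigarrow H(\xi)$.

Because $H(\xi)\ge0$, the portmanteau theorem shows that $K_n(\xi_n)=\{\theta:\Phi(\theta,\mathbb P_n)\le0\}$ is non-empty with probability tending to one. When it is non-empty and $W_n$ is positive definite, $\inf Q_n=0$ and $\widehat\Theta_I=K_n(\xi_n)$. Hence

$$\sqrt n\,d_H(\widehat\Theta_I,\Theta_I)\rightsquigarrow\sup_{(\vartheta,\lambda)\in\Lambda}|\lambda^\top D(\vartheta)|=\|V\|_\perp,$$

where the equality follows from (2) and Remark 3.2.

Finally, some restriction binds at $\vartheta\in\Theta_I$ exactly when $\vartheta\in\partial\Theta_I$, since $\Theta_I\subset\Theta^o$ and binding gradients are non-zero. At such a point, every non-zero multiplier has $G(\vartheta)^\top\lambda\ne0$. Homogeneity then turns the supremum over $\Lambda$ into the stated formula. □
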